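\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\I}{\mathscr{I}}
\newcommand{\J}{\mathscr{J}}
\newcommand{\U}{\mathscr{U}}
\newcommand{\MK}{\mathfrak{MK}}
\newcommand{\GM}{\mathfrak{GM}}
\newcommand{\Sf}{\mathfrak{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{Deep Max-Min Exponential Neural Network Operators:\\ the Limit Flow and the Exact Order of Convergence Uniformly in Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

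\begin{document}
\maketitle

\begin{abstract}
We determine what is computed by $N$ layers of the Kantorovich-type max-min exponential neural network operator $\MK_n$ of Pradhan and Soren. The output follows an explicit max-min flow $\Sf_t$ of Hopf--Lax type at time $t=N/n$, and the error does not accumulate with depth. For log-H\"older functions of order $\tau$ we prove
\[
\sup_{N\ge1}\|\MK_n^N\F-\Sf_{N/n}\F\|_\infty=\mathcal O\big(n^{-\tau/(1+\tau)}\big).
\]
This order is exact for every admissible kernel, and we find the exact order for every concave modulus of continuity. At depths $N\ge t_0n$, uniform convergence holds even for measurable data, subject to a condition at the boundary. In Mellin Orlicz spaces we give a necessary and sufficient condition on the depth, the kernel and the $\varphi$-function for the network to recover every input with values in $[0,1]$. For the standard activations, the main estimate extends to several variables with the same exponent.
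\end{abstract}

\section{Introduction}

Exponential sampling recovers a function on the positive half-line from its values at the nodes $e^{k/n}$. Butzer and Jansche \cite{BJ} placed it within Mellin analysis, and Bardaro, Faina and Mantellini \cite{BFM} extended it to general kernels. Neural network (NN) operators generated by a sigmoidal activation were treated in a unified way by Costarelli and Spigler \cite{CS}. Bajpeyi and Kumar \cite{BK} transferred them to exponential nodes.

Nonlinear operators arise when sums are replaced by maxima and, in a second step, products by minima \cite{Bede}. Max-product NN operators are due to Costarelli and Vinti \cite{CV}, and max-min NN operators to Aslan \cite{Aslan}. Aslan, De Marchi and Erb \cite{ADE} studied the Kantorovich form of the latter, and Yadav, Singh and Dai \cite{YSD} the multivariate form. Pradhan and Soren \cite{PS} introduced the exponential versions
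\begin{align}
\GM_n(\F;z)&=\bigvee_{k\in\J_n}\F(e^{k/n})\wedge\frac{\Psi_\delta(e^{-k}z^n)}{\bigvee_{j\in\J_n}\Psi_\delta(e^{-j}z^n)},\label{GM}\\
\MK_n(\F;z)&=\bigvee_{k\in\J_n}\Big(n\int_{k/n}^{(k+1)/n}\F(e^y)\,dy\Big)\wedge\frac{\Psi_\delta(e^{-k}z^n)}{\bigvee_{j\in\J_n}\Psi_\delta(e^{-j}z^n)}.\label{MK}
\end{align}
Here $\F:[a,b]\to[0,1]$, the set $\J_n$ indexes the nodes in $[a,b]$, and $\Psi_\delta$ is the kernel of an activation $\delta$. They proved uniform convergence, obtained the order $n^{-\tau/(1+\tau)}$ for log-H\"older functions, and studied modular convergence in Mellin Orlicz spaces.

These results concern a single layer. The next question for a neural network operator is what happens when layers are stacked. For Bernstein polynomials the corresponding question was answered by Kelisky and Rivlin \cite{KR} and by Karlin and Ziegler \cite{KZ}; see \cite{BCGM} for their max-product version. Costarelli \cite{Cos} proved density results for deep NN operators. He \cite{He} considered drift-diffusion limits of deep linear Kantorovich operators, and Acu and Ra\c sa \cite{AR} found the limit of the iterates of linear NN operators on a fixed grid. We know of no such result for max-min NN operators. The operator \eqref{MK} is the difficult case. It alternates lattice operations with averaging, so it is linear in neither the ordinary nor the max-min sense.

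We describe the $N$-fold composition $\MK_n^N$ for all $N$ at once. From $\Psi_\delta$ we construct an \emph{effective kernel} $\kappa$, and we consider the flow that is given on continuous functions on $\R_+$ by
\[
\Sf_t(\F;z)=\bigvee_{r\in\R}\F\big(ze^{t(r+1/2)}\big)\wedge\kappa(r).
\]
Our main result, Theorem \ref{main}, states that on a compact interval and on the half-line
\begin{equation}\label{intro}
\sup_{N\ge1}\|\MK_n^N\F-\Sf_{N/n}\F\|_\infty\le\frac{3}{n\rho}+C\,\Omega(\F,\rho)\qquad\text{for all }\rho>0.
\end{equation}
Here $\Omega$ is the logarithmic modulus of continuity and $C$ depends only on the kernel. By Theorem \ref{sharp}, the resulting order is exact for every admissible kernel and every concave modulus. In particular, the exponent $\tau/(1+\tau)$ of \cite{PS}, which can be improved for one layer \cite[Corollary 4.3]{ADE}, is the true exponent when all depths are considered together.

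The flow solves a Hamilton--Jacobi equation whose speed depends on the unknown. Max-min formulas for such equations go back to Barron, Jensen and Liu \cite{BJL}, and the link between repeated dilations and first-order equations is well known in mathematical morphology \cite{BM}. The general theory of monotone schemes \cite{CL,BS,BJKL} gives convergence and error bounds on bounded time intervals. Estimate \eqref{intro} is uniform in time, and it allows a speed that is unbounded or discontinuous.

The proof bounds the network, at each level $\lambda\in(0,1)$, by a controlled random walk. A law of large numbers for such walks, in the spirit of \cite{AV,FPSS}, would leave a displacement of $\sqrt N$ cells. However, higher levels spread strictly more slowly than lower ones. Giving up $\eps$ in the level therefore produces a drift, and this drift keeps the displacement of order $1/\eps$ for every $N$. To quantify this we bound the variance of a step by the difference of two speeds (Lemma \ref{vargap}) and apply Kingman's inequality from queueing theory \cite{Kingman}.

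Section \ref{prelim} fixes the notation and constructs the effective kernel. Section \ref{secGM} computes the iterates of $\GM_n$, for comparison. Section \ref{secMK} treats $\MK_n^N$: convergence for measurable data, the exact order of convergence, the criterion in Mellin Orlicz spaces, and several variables. Section \ref{examples} applies the results to the usual activations.

\section{Preliminaries}\label{prelim}

The domain $\I$ is either an interval $[a,b]$ with $0<a<b$ or the half-line $\R_+=(0,\infty)$. We write $|E|$ for Lebesgue measure and $s_+=s\vee0$. With $\F:\I\to[0,1]$ we always associate $f(x)=\F(e^x)$. Put
\begin{gather*}
x_a=\log a,\qquad x_b=\log b,\qquad p=\lceil nx_a\rceil,\qquad q=\lfloor nx_b\rfloor,\\
\J_n=\Z\cap[p,q],\qquad \pi(s)=p\vee(s\wedge q).
\end{gather*}
We assume that $n$ is large enough for $p\le q$. On the half-line, $x_a=p=-\infty$ and $x_b=q=+\infty$. The letter $C$ denotes constants that depend only on the kernel, and in Section \ref{multi} also on the dimension.

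\begin{definition}
The \emph{logarithmic modulus of continuity} of $\F$ is
\[
\Omega(\F,\rho)=\sup\{|\F(z)-\F(z')|:\ z,z'\in\I,\ |\log z-\log z'|\le\rho\}.
\]
We denote by $\U(\I)$ the class of all $\F:\I\to[0,1]$ with $\Omega(\F,\rho)\to0$ as $\rho\to0$. If $\Omega(\F,\rho)=\mathcal O(\rho^\tau)$ with $0<\tau\le1$, then $\F$ is \emph{log-H\"older of order $\tau$}.
\end{definition}

We shall use the standard inequality $\Omega(\F,h)\le(1+h/\rho)\,\Omega(\F,\rho)$.

\subsection{Mellin Orlicz space}

Let $d\mu=dz/z$. A \emph{convex $\varphi$-function} is a convex function $\eta:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. Its modular is
\[
I_\eta[\F]=\int_\I\eta(|\F|)\,d\mu .
\]
The space $L^\eta_\mu(\I)$ consists of the measurable $\F$ with $I_\eta[\ell\F]<\infty$ for some $\ell>0$. A sequence $\F_n$ converges \emph{modularly} to $\F$ if $I_\eta[\ell(\F_n-\F)]\to0$ for some $\ell>0$. Convexity gives $\eta(\gamma u)\le\gamma\eta(u)$ for $0\le\gamma\le1$.

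\subsection{Sigmoidal Activation and Effective Kernel}

The kernel of an activation $\delta$ is given by
\[
\psi(s)=\Psi_\delta(e^s)=\tfrac12\,[\delta(s+1)-\delta(s-1)].
\]

\begin{definition}
A kernel $\psi:\R\to[0,1]$ is \emph{admissible} if it is even, Lipschitz continuous and nonincreasing on $[0,\infty)$, and if
\[
\psi(1)>0,\qquad C_0:=\sup_{s\in\R}|s|\,\psi(s)/\psi(1)<\infty .
\]
\end{definition}

From now on $\psi$ is admissible. Note that $C_0\ge1$.

\begin{remark}
The standing hypotheses of \cite{PS} imply admissibility. There $\delta$ is a nondecreasing $C^2$ sigmoidal function, concave on $\R_+$, with $\delta-\frac12$ odd, $\delta(2)>\delta(0)$, and $\delta(s)=\mathcal O(|s|^{-1-\nu})$ at $-\infty$ for some $\nu>0$. Lipschitz continuity follows from $0\le\delta'\le\delta'(0)$. The ramp kernel is admissible too.
\end{remark}

Define
\[
\psi_*(s)=\bigvee_{k\in\Z}\psi(s-k)=\psi(\dist(s,\Z)),\qquad w(s)=\frac{\psi(s)}{\psi_*(s)}.
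\]
The function $w$ is even, takes values in $[0,1]$, equals $1$ on $[-\frac12,\frac12]$, and satisfies $w(s)\le C_0/|s|$. It is Lipschitz continuous, with constant $\Lambda$ say. It need not be monotone on $[0,\infty)$.

\begin{definition}
The \emph{speed} of the level $\lambda\in(0,1)$ and the \emph{effective kernel} are
\[
v(\lambda)=\big|\{s>\tfrac12:\ w(s)>\lambda\}\big|,\qquad
\kappa(r)=\sup\{\lambda\in(0,1):\ v(\lambda)>|r|\},
\]
where $\sup\emptyset=0$. Thus, on $(0,\infty)$, $\kappa$ is the decreasing rearrangement of $w(\cdot+\frac12)$.
\end{definition}

\begin{lemma}\label{gap}
For $0<\lambda<\lambda'<1$,
\begin{equation}\label{gapeq}
v(\lambda)-v(\lambda')\ge(\lambda'-\lambda)/\Lambda .
\end{equation}
Moreover, $\kappa(r)>\lambda$ if and only if $|r|<v(\lambda)$. The function $\kappa$ is $\Lambda$-Lipschitz, $\kappa(0)=1$, and $\kappa(r)\to0$ as $|r|\to\infty$.
\end{lemma}

\begin{proof}
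The set $\{s>\frac12:\lambda<w(s)\le\lambda'\}$ has measure $v(\lambda)-v(\lambda')$, and the $\Lambda$-Lipschitz function $w$ maps it onto $(\lambda,\lambda']$. This gives \eqref{gapeq}. The equivalence holds because $v$ is decreasing and right-continuous. If $\kappa(r')<\lambda<\lambda'<\kappa(r)$, then $|r'|-|r|\ge v(\lambda)-v(\lambda')$, so \eqref{gapeq} gives the Lipschitz bound. The last two claims follow from $0<v<\infty$.
\end{proof}

For $\theta\in\R$, the set
\[
\{k\in\Z:w(\theta-k)>\lambda\}=\{k\in\Z:\psi(\theta-k)>\lambda\psi_*(\theta)\}
\]
is an interval of integers containing the integers nearest to $\theta$. Let $L_\lambda(\theta)\le R_\lambda(\theta)$ be its endpoints. Both lie within $C_0/\lambda$ of $\theta$, and
\[
R_\lambda(\theta+1)=R_\lambda(\theta)+1,\qquad R_\lambda(\theta)\ge\lfloor\theta\rfloor,\qquad L_\lambda(\theta)=1-R_\lambda(1-\theta).
\]

\begin{lemma}\label{mean}
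If $\theta$ is uniformly distributed on $[0,1]$, then
\[
\E R_\lambda(\theta)=\tfrac12+v(\lambda),\qquad \E L_\lambda(\theta)=\tfrac12-v(\lambda).
\]
The two variables have the same variance, which we denote by $\sigma^2(\lambda)$.
\end{lemma}

\begin{proof}
For $\theta\in[0,1]\setminus\{\frac12\}$,
\[
R_\lambda(\theta)=\mathbf 1_{\{\theta>1/2\}}+\#\{k\in\Z:\ k-\theta>\tfrac12,\ w(k-\theta)>\lambda\}.
\]
Integration gives the first formula. The rest follows from $L_\lambda(\theta)=1-R_\lambda(1-\theta)$.
\end{proof}

For slowly decaying kernels, $\sigma^2(\lambda)$ can be unbounded as $\lambda\to0$. The next lemma shows that a large variance is always accompanied by a large difference of speeds.

\begin{lemma}\label{vargap}
Let $0<\eps\le\lambda$, $\lambda+\eps<1$ and $G=v(\lambda)-v(\lambda+\eps)$. Then
\[
\sigma^2(\lambda)\vee\sigma^2(\lambda+\eps)\le CG/\eps .
\]
\end{lemma}

\begin{proof}
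With $C_1=\operatorname{Lip}(\psi)/\psi(1)$ we have $\psi_*(\theta+h)\le(1+C_1h)\psi_*(\theta)$ for $h\ge0$. We claim that
\begin{equation}\label{shift}
R_{\lambda+\eps}(\theta)\le R_\lambda(\theta+h)\qquad\text{for }0\le h\le\eps/(C_1\lambda).
\end{equation}
Let $k=R_{\lambda+\eps}(\theta)$. If $k\le\theta+h$, then $k\le\lfloor\theta+h\rfloor\le R_\lambda(\theta+h)$. If $k>\theta+h$, then
\[
\psi(k-\theta-h)\ge\psi(k-\theta)>(\lambda+\eps)\psi_*(\theta)\ge\lambda\psi_*(\theta+h).
\]
This proves \eqref{shift}.

The function $\Delta=R_\lambda-R_{\lambda+\eps}$ is nonnegative and $1$-periodic, with mean $G$. Let $R$ be either $R_\lambda$ or $R_{\lambda+\eps}$. For $h$ as in \eqref{shift}, the difference $R(\theta)-R(\theta+h)$ is at most $\Delta(\theta)$ in the first case and at most $\Delta(\theta+h)$ in the second. An arbitrary $h\in[0,1]$ is a sum of $\lceil C_1\lambda/\eps\rceil\le(C_1+1)\lambda/\eps$ such steps. Hence
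\[
\int_0^1\big(R(\theta)-R(\theta+h)\big)_+\,d\theta\le(C_1+1)\frac{\lambda G}{\eps},\qquad 0\le h\le1 .
\]
The integrand is at most $2C_0/\lambda$.

Now let $\theta$ and $h$ be independent and uniform on $[0,1]$. The fractional part $\theta'$ of $\theta+h$ is uniform and independent of $\theta$, and $R(\theta')\ge R(\theta+h)-1$. Therefore
\[
\operatorname{Var}R(\theta)=\E\big(R(\theta)-R(\theta')\big)_+^2
\le2+2\,\E\big(R(\theta)-R(\theta+h)\big)_+^2
\le2+4C_0(C_1+1)\frac G\eps .
\]
Finally, $2\le2\Lambda G/\eps$ by \eqref{gapeq}.
\end{proof}

\begin{lemma}[Kingman \cite{Kingman}]\label{king}
Let $\xi_1,\dots,\xi_m$ be bounded, independent and identically distributed, with mean at most $-G<0$ and variance $\sigma^2$. Then
\[
M(\xi_i):=\max_{0\le k\le m}\sum_{i=k+1}^m\xi_i\qquad\text{satisfies}\qquad \E M(\xi_i)\le\frac{\sigma^2}{2G}.
\]
\end{lemma}

\section{Results for the deep max-min exponential neural network operator}\label{secGM}

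On the nodes, \eqref{GM} acts as a max-min matrix, whose powers can be computed directly.

\begin{theorem}\label{sampling}
For $\F:\I\to[0,1]$, $N\ge1$ and $j\in\J_n$,
\[
\GM_n^N(\F;e^{j/n})=\bigvee_{k\in\J_n}\F(e^{k/n})\wedge\frac{\psi(\lceil|k-j|/N\rceil)}{\psi(0)} .
\]
\end{theorem}

\begin{proof}
At a node, the denominator in \eqref{GM} equals $\psi(0)$. By distributivity, the left side is the supremum of
\[
\F(e^{k_N/n})\wedge\frac{\psi(\max_i|k_i-k_{i-1}|)}{\psi(0)}
\]
over all chains $j=k_0,k_1,\dots,k_N$ in $\J_n$. For $k_N=k$, the longest step is at least $\lceil|k-j|/N\rceil$. A monotone chain attains this value.
\end{proof}

So the deep sampling network has a staircase kernel and no drift. The Kantorovich network differs in both respects.

\section{Results for the deep Kantorovich-type max-min exponential neural network operator}\label{secMK}

\subsection{Definition}

For $s\in[p-1,q+1]$ and $c\in[0,1]^{\J_n}$, put
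\[
W(s,k)=\frac{\psi(s-k)}{\bigvee_{j\in\J_n}\psi(s-j)},\qquad
\Phi(c,s)=\bigvee_{k\in\J_n}c_k\wedge W(s,k),\qquad
(Tc)_j=\int_0^1\Phi(c,j+\theta)\,d\theta .
\]
The denominator of $W$ is at least $\psi(1)$.

On $[a,b]$, the last cell $[q/n,(q+1)/n]$ in \eqref{MK} reaches beyond $x_b$, so a convention is needed. We extend the input by $f(y)=\F(b)$ for $y>x_b$. The output of each layer is given on the last cell by the same formula as elsewhere.

\begin{definition}
Let $\F:\I\to[0,1]$ be measurable, and let $c_k=n\int_{k/n}^{(k+1)/n}f(y)\,dy$ for $k\in\J_n$. For $e^x\in\I$, the \emph{network of depth $N$} and the \emph{limit flow} at time $t>0$ are
\[
\MK_n^N(\F;e^x)=\Phi(T^{N-1}c,\,nx),\qquad
\Sf_t(\F;e^x)=\esssup_{y>x_a}\ f(y)\wedge\kappa\Big(\frac{y-x}{t}-\frac12\Big).
\]
\end{definition}

By Lemma \ref{gap}, $\Sf_t(\F;e^x)$ is $(\Lambda/t)$-Lipschitz in $x$. For fixed $x$ and $t$, consider the nonempty open interval
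\[
U_\lambda=\{y>x_a:\ |y-x-t/2|<t\,v(\lambda)\}.
\]
The same lemma gives
\begin{equation}\label{level}
\Sf_t(\F;e^x)>\lambda\quad\Longleftrightarrow\quad|\{y\in U_\lambda:f(y)>\lambda\}|>0 .
\end{equation}
When $t=N/n$ we also put
\[
\Gamma_\lambda=\pi\big(n\overline{U_\lambda}\big)=\big\{\pi(nx+N\beta):\ |\beta-\tfrac12|\le v(\lambda)\big\}.
\]

For $\lambda\in(0,1)$, let $A_\lambda(s)=\{k\in\J_n:W(s,k)>\lambda\}$. This set contains the points of $\J_n$ nearest to $s$, and its elements lie within $C_0/\lambda$ of $s$.

\begin{lemma}\label{active}
Let $j\in\J_n$ and $\theta\in[0,1]$. Then $A_\lambda(j+\theta)$ contains $\pi(j+L_\lambda(\theta))$ and $\pi(j+R_\lambda(\theta))$. If $j<q$, it is contained in $[j+L_\lambda(\theta),\,j+R_\lambda(\theta)]$.
\end{lemma}

\begin{proof}
If $j<q$, then $W(j+\theta,k)=w(j+\theta-k)$. So $A_\lambda(j+\theta)$ is the nonempty intersection of the stated interval with $\J_n$, and both claims follow. If $j=q$, then $W(q+\theta,k)\ge w(q+\theta-k)$. Thus $A_\lambda(q+\theta)$ contains that intersection, and it also contains $q$. Since $R_\lambda(\theta)\ge0$, each of the two projected points either equals $q$ or lies in the intersection.
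\end{proof}

\begin{definition}
Let $\theta_1,\theta_2,\dots$ be independent and uniform on $[0,1]$. A \emph{$\lambda$-path from $s$} is a sequence $X_0,X_1,\dots$ such that $X_0\in A_\lambda(s)$ is deterministic, $X_i$ is a measurable function of $\theta_1,\dots,\theta_i$, and
\[
X_i\in A_\lambda(X_{i-1}+\theta_i),\qquad i\ge1 .
\]
We write $\E_{i}$ for conditional expectation given $\theta_1,\dots,\theta_i$.
\end{definition}

\begin{lemma}\label{sandwich}
Let $\lambda\in(0,1)$ and $m=N-1$.
\begin{enumerate}
\item[(a)] Every $\lambda$-path from $nx$ satisfies $\MK_n^N(\F;e^x)\ge\E[c_{X_m}\wedge\lambda]$.
\item[(b)] Some $\lambda$-path from $nx$ satisfies $\MK_n^N(\F;e^x)\le\E[c_{X_m}\vee\lambda]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every $g\in[0,1]^{\J_n}$ satisfies
\begin{equation}\label{onestep}
\max_{k\in A_\lambda(s)}(g_k\wedge\lambda)\le\Phi(g,s)\le\max_{k\in A_\lambda(s)}(g_k\vee\lambda).
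\end{equation}
Put $Z_i=(T^{m-i}c)_{X_i}$, so that $Z_{i-1}=\E_{i-1}\Phi(T^{m-i}c,X_{i-1}+\theta_i)$. The left inequality in \eqref{onestep} gives $\MK_n^N(\F;e^x)\ge Z_0\wedge\lambda$ and $Z_{i-1}\ge\E_{i-1}[Z_i\wedge\lambda]$. The last expression is at most $\lambda$, so
\[
Z_{i-1}\wedge\lambda\ge\E_{i-1}[Z_i\wedge\lambda].
\]
Iteration proves (a). For (b), let $X_i$ be the smallest allowed index $k$ that maximizes $(T^{m-i}c)_k$. The right inequality in \eqref{onestep} then gives $\MK_n^N(\F;e^x)\le Z_0\vee\lambda$ and, in the same way, $Z_{i-1}\vee\lambda\le\E_{i-1}[Z_i\vee\lambda]$.
\end{proof}

The following lemma is the core of the paper. Its bounds do not depend on $N$.

\begin{lemma}\label{paths}
Let $e^x\in\I$, $t=N/n$, $m=N-1$, $0<\eps\le\lambda$ and $\lambda+\eps<1$.
\begin{enumerate}
\item[(a)] Every $(\lambda+\eps)$-path from $nx$ satisfies $\E\dist(X_m,\Gamma_\lambda)\le C/\eps$.
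\item[(b)] For every $\zeta\in\Gamma_{\lambda+\eps}$, some $\lambda$-path from $nx$ satisfies $\E|X_m-\zeta|\le C/\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $j=X_0$, $G=v(\lambda)-v(\lambda+\eps)$ and $B=2C_0/\eps$. The number $B$ bounds $|j-nx|$, the length of every step, and $|\frac12\pm v(\lambda)|$. In particular,
\begin{equation}\label{start}
|\pi(j+m\beta)-\pi(nx+N\beta)|\le2B\qquad\text{if }|\beta|\le B .
\end{equation}
Since $p\le j\le q$, considering the sign of $\beta$ gives, for $0\le k\le m$,
\begin{equation}\label{walls}
p+k\beta\le p\vee(j+m\beta),\qquad q+k\beta\ge q\wedge(j+m\beta).
\end{equation}

(a) Write $L_i=L_{\lambda+\eps}(\theta_i)$, $R_i=R_{\lambda+\eps}(\theta_i)$ and $\beta_\pm=\frac12\pm v(\lambda)$. The variables $R_i-\beta_+$ and $\beta_--L_i$ have mean $-G$. By Lemmas \ref{vargap} and \ref{king}, the maxima
\[
M_+=M(R_i-\beta_+),\qquad M_-=M(\beta_--L_i)
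\]
have expectations at most $C/\eps$.

We always have $X_i\le X_{i-1}+R_i$. For $X_{i-1}<q$ this is Lemma \ref{active}, and for $X_{i-1}=q$ it follows from $R_i\ge0$. Since also $X_m\le q$,
\[
X_m\le\pi(j+m\beta_+)+M_+ .
\]
If $X_i<q$ for all $i<m$, Lemma \ref{active} gives $X_m\ge j+m\beta_--M_-$. Otherwise, let $k\le m$ be the largest index with $X_{k-1}=q$. Then $X_m\ge q-B+(m-k)\beta_--M_-$. By \eqref{walls} and $X_m\ge p$, in both cases
\[
X_m\ge\pi(j+m\beta_-)-B-M_- .
\]
With \eqref{start}, we obtain $\dist(X_m,\Gamma_\lambda)\le3B+M_++M_-$.

(b) Write $\zeta=\pi(nx+N\beta)$ with $|\beta-\frac12|\le v(\lambda+\eps)$. Now let $L_i=L_\lambda(\theta_i)$ and $R_i=R_\lambda(\theta_i)$. Choose any $X_0=j\in A_\lambda(nx)$ and steer towards the line of slope $\beta$:
\[
X_i=\begin{cases}\pi(X_{i-1}+R_i),&X_{i-1}\le j+(i-1)\beta,\\ \pi(X_{i-1}+L_i),&X_{i-1}>j+(i-1)\beta.\end{cases}
\]
This is a $\lambda$-path by Lemma \ref{active}. The variables $L_i-\beta$ and $\beta-R_i$ have mean at most $-G$. Hence $M_+=M(L_i-\beta)$ and $M_-=M(\beta-R_i)$ have expectations at most $C/\eps$.

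Let $k\le m$ be the largest index with $X_k\le p\vee(j+k\beta)$; the index $0$ qualifies. For $k+2\le i\le m$ we have $X_{i-1}>j+(i-1)\beta$ and $X_i>p$, so $X_i\le X_{i-1}+L_i$. If $k<m$, it follows that
\[
X_m\le\big(p\vee(j+k\beta)\big)+B+(m-k-1)\beta+M_+\le\big(p\vee(j+m\beta)\big)+2B+M_+ ,
\]
where we used $|\beta|\le B$ and \eqref{walls}. The final bound also holds if $k=m$. Since $X_m\le q$,
\[
X_m\le\pi(j+m\beta)+2B+M_+ .
\]
Similarly, let $k\le m$ be the largest index with $X_k\ge q\wedge(j+k\beta)$. Then $X_i\ge X_{i-1}+R_i$ for $k+2\le i\le m$, and the same computation gives
\[
X_m\ge\pi(j+m\beta)-2B-M_- .
\]
With \eqref{start}, we obtain $|X_m-\zeta|\le4B+M_++M_-$.
\end{proof}

\subsection{Pointwise \& Uniform Convergence}

If $y\in(x_a,x_b]$ is a Lebesgue point of $f$, then for every fixed $Q\ge1$
\begin{equation}\label{leb}
\max\{|c_k-f(y)|:\ k\in\J_n,\ |k-\pi(ny)|\le Q\}\longrightarrow0\qquad(n\to\infty).
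\end{equation}

\begin{theorem}\label{rough}
Let $\F:\I\to[0,1]$ be measurable.
\begin{enumerate}
\item[(a)] If the depths $N_n$ are bounded, then $\MK_n^{N_n}\F\to\F$ at every interior Lebesgue point.
\item[(b)] If $\I=[a,b]$, assume that $b$ is a left Lebesgue point of $\F$. If $\I=\R_+$, assume that $\F$ tends to zero at $0$ and at $\infty$. Then, for every $t_0>0$,
\[
\lim_{n\to\infty}\ \sup_{N\ge t_0n}\ \|\MK_n^N\F-\Sf_{N/n}\F\|_\infty=0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) For a $\lambda$-path from $nx$, the point $X_{N_n-1}$ lies within $N_n(1+C_0/\lambda)$ of $nx$. By Lemma \ref{sandwich} and \eqref{leb}, all limit points of $\MK_n^{N_n}(\F;e^x)$ lie between $f(x)\wedge\lambda$ and $f(x)\vee\lambda$. Let $\lambda\to1$ in the lower bound and $\lambda\to0$ in the upper bound.

(b) Fix $\eps\in(0,1)$. Put $h=t_0\eps/\Lambda$ and $Q=1+C/\eps^2$, with $C$ from Lemma \ref{paths}. By Markov's inequality, each distance in that lemma exceeds $Q$ with probability at most $\eps$. By \eqref{gapeq}, for $t\ge t_0$,
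\begin{equation}\label{nbhd}
y>x_a\ \text{ and }\ \dist(y,U_{\lambda+\eps})<h\quad\Longrightarrow\quad y\in U_\lambda .
\end{equation}

Let $P$ be the set of Lebesgue points $y\in(x_a,x_b]$ with $f(y)>\eps$. The graph of $f$ over $P$ is a bounded subset of the plane. So there is a finite set $P_0\subset P$ such that every $y\in P$ has a point $y'\in P_0$ with $|y-y'|<h$ and $|f(y)-f(y')|<\eps$. If $\I=[a,b]$, add $x_b$ to $P_0$; it is a Lebesgue point of the extended function $f$. Take $n>(Q+2)/h$ so large that the maximum in \eqref{leb} is less than $\eps$ at every point of $P_0$.

Let $e^x\in\I$, $t=N/n\ge t_0$ and $u=\Sf_t(\F;e^x)$. We show that $|\MK_n^N(\F;e^x)-u|\le4\eps$.

For the upper bound we may assume $u+3\eps<1$. By \eqref{level}, $f\le u+\eps$ almost everywhere on $U_{u+\eps}$. Suppose that $k\in\J_n$ and $|k-\pi(ny)|\le Q$ for some $y\in\overline{U_{u+2\eps}}$.
\begin{itemize}
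\item If $y\le x_b$, the cell $(k/n,(k+1)/n)$ lies in $U_{u+\eps}$ by \eqref{nbhd}. Hence $c_k\le u+\eps$.
\item If $y>x_b$, then $\F(b)\le u+\eps$ and $\pi(ny)=\pi(nx_b)$. Hence $c_k\le u+2\eps$.
\end{itemize}
Apply Lemma \ref{sandwich}(b) at level $u+3\eps$ and Lemma \ref{paths}(a) with $\lambda=u+2\eps$. They give $\MK_n^N(\F;e^x)\le u+4\eps$.

For the lower bound we may assume $u>4\eps$. By \eqref{level}, there is a Lebesgue point $y\in U_{u-\eps}$ with $f(y)>u-\eps$. If $y\le x_b$, choose $y'\in P_0$ as above; otherwise put $y'=x_b$. In both cases $f(y')>u-2\eps$ and $\pi(ny')\in\Gamma_{u-2\eps}$. Hence $c_k>u-3\eps$ whenever $|k-\pi(ny')|\le Q$. Lemmas \ref{paths}(b) and \ref{sandwich}(a), with $\lambda=u-3\eps$, give
\[
\MK_n^N(\F;e^x)\ge(1-\eps)(u-3\eps)\ge u-4\eps .\qedhere
\]
\end{proof}

\subsection{Order of Convergence}

\begin{theorem}\label{main}
There is a constant $C$, depending only on the kernel, such that for all $\F\in\U(\I)$, all $n$ and all $\rho>0$,
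\[
\sup_{N\ge1}\|\MK_n^N\F-\Sf_{N/n}\F\|_\infty\le\frac3{n\rho}+C\,\Omega(\F,\rho).
\]
If $\F$ is log-H\"older of order $\tau$, the left side is $\mathcal O(n^{-\tau/(1+\tau)})$.
\end{theorem}

\begin{proof}
Put $\eps=1/(n\rho)$; we may assume $\eps<1$. For $y\ge x_a$ we have $f(y)=f(y\wedge x_b)$ and $|n(y\wedge x_b)-\pi(ny)|\le1$. Hence, for $k\in\J_n$,
\begin{equation}\label{coef}
|c_k-f(y)|\le\Omega\Big(\F,\frac{|k-\pi(ny)|+2}{n}\Big)\le\big(3+\eps|k-\pi(ny)|\big)\,\Omega(\F,\rho).
\end{equation}
Fix $N$ and $x$, and put $m=N-1$ and $u=\Sf_{N/n}(\F;e^x)$.

For the upper bound we may assume $u+2\eps<1$. Let $\lambda=u+\eps$. By \eqref{level} and continuity, $f\le\lambda$ on $\overline{U_\lambda}$. So \eqref{coef} gives
\[
c_k\le\lambda+\big(3+\eps\dist(k,\Gamma_\lambda)\big)\,\Omega(\F,\rho),\qquad k\in\J_n .
\]
Take the $(\lambda+\eps)$-path of Lemma \ref{sandwich}(b) and apply Lemma \ref{paths}(a):
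\[
\MK_n^N(\F;e^x)\le\lambda+\eps+\big(3+\eps\,\E\dist(X_m,\Gamma_\lambda)\big)\,\Omega(\F,\rho)\le u+2\eps+C\,\Omega(\F,\rho).
\]

For the lower bound we may assume $u>3\eps$. Let $\lambda=u-2\eps>\eps$. By \eqref{level}, there is $y\in U_{\lambda+\eps}$ with $f(y)>\lambda$. Take the $\lambda$-path of Lemma \ref{paths}(b) for $\zeta=\pi(ny)$. By Lemma \ref{sandwich}(a) and \eqref{coef},
\[
\MK_n^N(\F;e^x)\ge\lambda-\big(3+\eps\,\E|X_m-\zeta|\big)\,\Omega(\F,\rho)\ge u-2\eps-C\,\Omega(\F,\rho).
\]
For the last assertion, take $\rho=n^{-1/(1+\tau)}$.
\end{proof}

Let $\omega\not\equiv0$ be a concave modulus of continuity, and let $\eps_n>0$ be the unique solution of
\[
\omega\Big(\frac1{n\eps_n}\Big)=\eps_n .
\]
For $\omega(h)=h^\tau$ this is $\eps_n=n^{-\tau/(1+\tau)}$. If $\Omega(\F,\cdot)\le\omega$, Theorem \ref{main} bounds the error by $C\eps_n$. A single function attains this order along the whole sequence.

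\begin{theorem}\label{sharp}
For every admissible kernel, every $\I$ and every such $\omega$, there are $\F\in\U(\I)$ with $\Omega(\F,\cdot)\le\omega$ and a constant $c_*>0$ such that, for all large $n$,
\[
c_*\,\eps_n\le\sup_{N\ge1}\|\MK_n^N\F-\Sf_{N/n}\F\|_\infty\le C\eps_n .
\]
\end{theorem}

\begin{proof}
Since $v$ is strictly decreasing, there is $\lambda_0\in(0,1)$ at which $v$ has a finite derivative and $\beta_0:=\frac12+v(\lambda_0)\notin\Z$. Fix $x_0\in(x_a,x_b)$ and put
\[
\F(e^y)=1\wedge\big(\lambda_0+\omega((y-x_0)_+)\big),\qquad e^y\in\I .
\]
As $\omega$ is subadditive, $\Omega(\F,\cdot)\le\omega$.

Write $\eps=\eps_n$ and $\rho=1/(n\eps)$. Both tend to zero. For large $n$, concavity gives $\eps=\omega(\rho)\ge\omega(1)\rho$, that is, $n\eps^2\ge\omega(1)$. Choose
\[
m=\lceil\gamma\eps^{-2}\rceil,\qquad N=m+1,\qquad t=N/n,\qquad x=x_0-t\beta_0 .
\]
Here $t\le\gamma/\omega(1)+2/n$, so we can fix $\gamma>0$ such that $e^x\in\I$ for all large $n$. The interval $U_{\lambda_0}$ lies to the left of $x_0$. Thus $\Sf_t(\F;e^x)\le\lambda_0$ by \eqref{level}.

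Let $\lambda=\lambda_0+\eps$ and $R_i=R_\lambda(\theta_i)\ge0$. Start at a point $X_0\in\J_n$ nearest to $nx$, and put $X_i=\pi(X_{i-1}+R_i)$. This $\lambda$-path satisfies $X_m=q\wedge S$, where $S=X_0+R_1+\dots+R_m$. By the choice of $\lambda_0$,
\[
\E S-nx_0=m\big(v(\lambda_0+\eps)-v(\lambda_0)\big)+\mathcal O(1)=\mathcal O(\sqrt m),\qquad n\rho=1/\eps=\mathcal O(\sqrt m).
\]
The $R_i$ are integer-valued and bounded uniformly in $n$, and their mean tends to $\beta_0\notin\Z$. Their variance is therefore bounded away from zero. By the Berry--Esseen theorem, there is $c_*>0$ such that $S\ge n(x_0+\rho)$ with probability at least $c_*$, for all large $n$.

For large $n$ also $q\ge n(x_0+\rho)$. Since $f$ is nondecreasing, on this event $c_{X_m}\ge f(x_0+\rho)=\lambda$. In any case $c_{X_m}\ge\lambda_0$. Lemma \ref{sandwich}(a) gives $\MK_n^N(\F;e^x)\ge\lambda_0+c_*\eps$.
\end{proof}

Because Theorem \ref{main} is uniform in $N$, it covers every regime of depths. Part (b) below is a max-min analogue of the Kelisky--Rivlin theorem. We put $\Sf_0\F=\F$.

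\begin{corollary}\label{regimes}
Let $\F\in\U(\I)$.
\begin{enumerate}
\item[(a)] If $N_n/n\to t\in[0,\infty)$, then $\MK_n^{N_n}\F\to\Sf_t\F$ uniformly.
\item[(b)] If $\I=[a,b]$ and $N_n/n\to\infty$, then $\MK_n^{N_n}\F$ converges uniformly to the constant
\[
\F(b)\vee\big(\kappa(\tfrac12)\wedge\max\F\big).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
If $\I=[a,b]$, extend $f$ by $\F(a)$ to the left of $x_a$. The new points contribute no more than $y=x_a$ does, because $\kappa$ is nondecreasing on $(-\infty,0]$. So for either domain
\begin{equation}\label{hopf}
\Sf_t(\F;e^x)=\bigvee_{r\in\R}f\big(x+t(r+\tfrac12)\big)\wedge\kappa(r),\qquad t\ge0 .
\end{equation}
For every $\eps\in(0,1)$ this gives
\[
\|\Sf_t\F-\Sf_{t'}\F\|_\infty\le\eps+\Omega\big(\F,|t-t'|(\tfrac12+v(\eps))\big).
\]
Together with Theorem \ref{main}, this proves (a).

For (b), let $t\ge2\log(b/a)$. The points $y\ge x_b$ contribute exactly $\F(b)$ to $\Sf_t(\F;e^x)$, as one sees by taking $y=x+t/2$. For $y\in[x_a,x_b]$, the value of the kernel differs from $\kappa(\frac12)$ by at most $\Lambda\log(b/a)/t$. So $\Sf_t\F$ is within this distance of the stated constant, and Theorem \ref{main} applies.
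\end{proof}

We now identify the equation that the network solves. The verification is the usual one for formulas of the type found in \cite{BJL}. By \eqref{hopf}, the flow on $[a,b]$ is the restriction of a flow on $\R_+$.

\begin{proposition}\label{pde}
The maps $\Sf_t$ form a semigroup on $\U(\R_+)$. If $v$ is continuous and $\F\in\U(\R_+)$, then $u(t,x)=\Sf_t(\F;e^x)$ is a viscosity solution of
\[
u_t=\tfrac12u_x+v(u)\,|u_x|
\]
on the open set $\{t>0,\ 0<u<1\}$.
\end{proposition}

\begin{proof}
By \eqref{hopf}, $u$ is continuous and $\{u(t,\cdot)>\lambda\}=\{f>\lambda\}-tV_\lambda$, where $V_\lambda=(\frac12-v(\lambda),\frac12+v(\lambda))$. The semigroup law follows from $tV_\lambda+hV_\lambda=(t+h)V_\lambda$. Thus, if $\lambda=u(t,x)\in(0,1)$ and $0<h<t$,
\[
\lambda=\max_{r\in\R}\ u\big(t-h,x+h(r+\tfrac12)\big)\wedge\kappa(r).
\]
For $|r|<v(\lambda)$ we have $\kappa(r)>\lambda$, so $u(t-h,x+h(r+\frac12))\le\lambda$. If a $C^1$ function $\phi$ touches $u$ from below at $(t,x)$, letting $h\to0$ gives $\phi_t\ge(r+\frac12)\phi_x$ for all these $r$. This is the supersolution inequality. A maximizer $r_h$ satisfies $\kappa(r_h)\ge\lambda$, hence $|r_h|\le v(\lambda)$, and $u(t-h,x+h(r_h+\frac12))\ge\lambda$. If $\phi$ touches $u$ from above, it follows that $\phi_t\le\frac12\phi_x+v(\lambda)|\phi_x|$.
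\end{proof}

\subsection{Convergence Results in Mellin Orlicz Space}

By Corollary \ref{regimes}, networks of depth $o(n)$ recover every function in $\U(\I)$. In Orlicz spaces the threshold is bounded depth, and on the half-line the tail of the kernel also matters. Put
\[
D(\lambda)=\mu\{z\in\R_+:\Psi_\delta(z)>\lambda\}=|\{\psi>\lambda\}| .
\]

\begin{theorem}\label{orlicz}
Let $\eta$ be a convex $\varphi$-function and $(N_n)$ a sequence of positive integers. The following are equivalent.
\begin{enumerate}
\item[(i)] $\MK_n^{N_n}\F\to\F$ modularly for every $\F\in L^\eta_\mu(\I)$ with values in $[0,1]$.
\item[(ii)] The sequence $(N_n)$ is bounded and, if $\I=\R_+$, there is $\gamma\in(0,1]$ such that
\begin{equation}\label{tail}
D(\lambda)\,\eta(\gamma\lambda)\le\eta(\lambda)\qquad\text{for all }0<\lambda\le1 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Write $g_n(x)=\MK_n^{N_n}(\F;e^x)$.

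\emph{Sufficiency.} Let $N_n\le\bar N$. By Theorem \ref{rough}(a) and dominated convergence, $\int_J\eta(|g_n-f|)\to0$ for each bounded interval $J\subset\log\I$. This settles the case $\I=[a,b]$.

Let $\I=\R_+$, and choose $\ell\in(0,1]$ with $I_\eta[\ell\F]<\infty$. Put
\[
B(\lambda)=\bar N\big(1+D(\lambda\psi(1))\big),\qquad\gamma'=\tfrac12\gamma\ell\psi(1).
\]
Since $D$ is nonincreasing, \eqref{tail} at the point $\ell\psi(1)\lambda$ gives
\[
B(\lambda)\,\eta(2\gamma'\lambda)\le2\bar N\eta(\ell\lambda).
\]
If $k\in A_\lambda(s)$, then $\psi(s-k)>\lambda\psi(1)$, so $|s-k|\le D(\lambda\psi(1))$. Hence, by Lemma \ref{sandwich}(b), $g_n(x)>\lambda$ forces $c_k>\lambda$ for some $k$ with $|k-nx|\le B(\lambda)$. For $Y>1$ we obtain
\[
|\{|x|>Y:\ g_n(x)>\lambda\}|\le\frac{2B(\lambda)}n\Big(1+\#\{k:\ |k|>nY,\ c_k>\lambda\}\Big).
\]
Take $\lambda=2^{-i}$, multiply by $\eta(2\gamma'\lambda)$, and sum over $i\ge1$. Convexity gives $\sum_{2^{-i}<c_k}\eta(\ell2^{-i})\le2\eta(\ell c_k)$. With Jensen's inequality, we find
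\[
\int_{|x|>Y}\eta(\gamma'g_n)\le\frac{8\bar N}n\Big(\eta(1)+\sum_{|k|>nY}\eta(\ell c_k)\Big)
\le8\bar N\Big(\frac{\eta(1)}n+\int_{|x|>Y-1}\eta(\ell f)\Big).
\]
On $\{|x|>Y\}$ use $\eta(\gamma'|g_n-f|)\le\eta(\gamma'g_n)+\eta(\ell f)$. Letting $n\to\infty$ and then $Y\to\infty$ proves (i).

\emph{Necessity of bounded depth.} Put $\lambda_*=\psi(1)/\psi(0)>0$. We have $W(s,k)\ge\lambda_*$ for $|s-k|\le1$. By induction, for $j,k\in\J_n$,
\begin{equation}\label{spread}
(T^mc)_j\ge\lambda_*\wedge c_k\qquad\text{if }j\le k\le j+m .
\end{equation}
Suppose that $(N_n)$ is unbounded, and fix a compact interval $J\subset\log\I$ of positive length. Choose $n_1<n_2<\cdots$ with $N_{n_i}>8^i$ and $n_i\ge16^i/|J|$. Let $E_i$ be the union of the cells $[k/n_i,(k+1)/n_i]\subset J$ with $k$ divisible by $8^i$. Then $E=\bigcup_iE_i$ satisfies
\[
|E|\le|J|\sum_{i\ge1}(8^{-i}+16^{-i})<|J|/2 .
\]
Take $f=\mathbf 1_E$. By \eqref{spread}, $g_{n_i}\ge\lambda_*$ on $J$ outside a set of measure $\mathcal O(8^i/n_i)=o(1)$. Since $f$ vanishes on half of $J$, (i) fails.

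\emph{Necessity of \eqref{tail}.} Let $\I=\R_+$, and suppose that \eqref{tail} fails for every $\gamma$. Choose $\lambda_i\in(0,1]$ with $D(\lambda_i)\eta(4^{-i}\lambda_i)>\eta(\lambda_i)$. By convexity,
\[
D(\lambda_i)>4^i,\qquad D(\lambda_i)\,\eta(2^{-i}\lambda_i)>2^i\eta(\lambda_i).
\]
In particular $\lambda_i\to0$. Choose $n_1<n_2<\cdots$ with $\eta(\lambda_i)/n_i\le2^{-i}$, and positive integers $K_i$ with
\[
2^{-i}\le K_i\,\eta(\lambda_i)/n_i\le2^{1-i}.
\]
Let $E_i$ be a union of $K_i$ cells $[k/n_i,(k+1)/n_i]$ whose indices are more than $D(\lambda_i)$ apart. Put $f=\sup_i\lambda_i\mathbf 1_{E_i}$. Then $I_\eta[\F]\le2$.

For large $i$ we have $\lambda_i\le\lambda_*$. By \eqref{spread}, the coefficients of the chosen cells then remain at least $\lambda_i$ in every layer. Since $W(s,k)\ge\psi(s-k)$, it follows that $g_{n_i}\ge\lambda_i$ on a set of measure $K_iD(\lambda_i)/n_i$. Thus
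\[
\int_\R\eta(2^{-i}g_{n_i})\ge1 .
\]
If (i) held, then $\limsup_n\int\eta(\ell g_n)<\infty$ for some $\ell>0$. Convexity would give $\int\eta(2^{-i}g_{n_i})\to0$, a contradiction.
\end{proof}

\begin{remark}
For $N_n=1$ and $\I=[a,b]$, this is the modular convergence theorem stated in \cite{PS}, for functions with values in $[0,1]$. A restriction on the range is needed, since the output never exceeds $1$. Our proof is independent of the one given there.
\end{remark}

\begin{remark}\label{delta2}
If $\eta$ satisfies the $\Delta_2$-condition near zero, then \eqref{tail} holds exactly when $D$ is bounded, that is, when $\psi$ has compact support. If instead $\eta(u)=e^{-1/u}$ near zero, then \eqref{tail} holds for every admissible kernel, because $D(\lambda)\le C/\lambda$.
\end{remark}

\subsection{Functions of Several Variables}\label{multi}

Let $\F:\R_+^d\to[0,1]$ be such that $f(x)=\F(e^{x_1},\dots,e^{x_d})$ is uniformly continuous, and let $\Omega(\F,\cdot)$ be the Euclidean modulus of continuity of $f$. We use product kernels, as in \cite{YSD}. With $c_k$ the mean of $f$ over $(k+[0,1]^d)/n$, put
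\[
\mathbf w(s)=\prod_{i=1}^dw(s_i),\qquad\MK_n(\F;e^x)=\bigvee_{k\in\Z^d}c_k\wedge\mathbf w(nx-k).
\]
Let $A_\lambda(s)=\{k\in\Z^d:\mathbf w(s-k)>\lambda\}$, and let $K_\lambda$ be the compact convex set with support function
\[
H(\lambda,\xi)=\int_{[0,1]^d}\ \max_{k\in A_\lambda(\theta)}k\cdot\xi\ d\theta .
\]
Up to a translation, $K_\lambda$ is the Minkowski mean of the convex hull of the points of a randomly shifted lattice that lie in $\{\mathbf w>\lambda\}$. For convex bodies, such random hulls were studied by B\'ar\'any and Matou\v sek \cite{BaMa}. The sets $K_\lambda$ decrease with $\lambda$. Define
\[
\Sf_t(\F;e^x)=\bigvee_{0<\lambda<1}\Big(\lambda\wedge\max_{x+tK_\lambda}f\Big).
\]
The number $u=\Sf_t(\F;e^x)$ is characterized by
\begin{equation}\label{leveld}
\max_{x+tK_\lambda}f\le\lambda\quad\text{for }\lambda>u,\qquad\max_{x+tK_\lambda}f>\lambda\quad\text{for }\lambda<u .
\end{equation}
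For $d=1$, Lemma \ref{mean} and \eqref{level} show that this agrees with the earlier definition.

\begin{theorem}\label{several}
Suppose that the admissible kernel $\psi$ has compact support, or that $\psi>0$, $\log\psi$ is Lipschitz and $\psi(s)=\mathcal O(s^{-2})$. Then, for all $n$ and $\rho>0$,
\[
\sup_{N\ge1}\|\MK_n^N\F-\Sf_{N/n}\F\|_\infty\le\frac3{n\rho}+C\,\Omega(\F,\rho).
\]
The resulting order $\eps_n$ is exact for every concave modulus and in every dimension.
\end{theorem}

\begin{proof}
Define paths with $\theta_i$ uniform on $[0,1]^d$. Lemma \ref{sandwich} holds with the same proof. We establish Lemma \ref{paths} with $\Gamma_\lambda=nx+NK_\lambda$. Let $0<\eps\le\lambda$ and $\lambda+\eps<1$.

\emph{Step 1: separation of the sets $K_\lambda$.} There are numbers $0<G\le1\le B$ with $B^2/G\le C/\eps$ and the following two properties:
\begin{itemize}
\item $|k|\le B$ whenever $\theta\in[0,1]^d$ and $k\in A_\lambda(\theta)$;
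\item $A_{\lambda+\eps}(\theta)\subset A_\lambda(\theta+h)$ whenever $|h|\le G$.
\end{itemize}
For compact support, take $B=C$ and $G=\eps/C$, using that $\mathbf w$ is Lipschitz. In the other case, take $B=C\lambda^{-1/2}$ and $G=\eps/(C\lambda)$, using that $\log\mathbf w$ is Lipschitz.

For a unit vector $\xi$, the function $\phi_\lambda(\theta)=\max_{k\in A_\lambda(\theta)}(k-\theta)\cdot\xi$ is $\Z^d$-periodic, and $\phi_\lambda(\theta-G\xi)\ge\phi_{\lambda+\eps}(\theta)+G$. Integration gives
\begin{equation}\label{gapd}
H(\lambda,\xi)\ge H(\lambda+\eps,\xi)+G .
\end{equation}
So $K_\lambda$ contains the closed $G$-neighbourhood of $K_{\lambda+\eps}$.

\emph{Step 2: a drift estimate.} We use an exponential Lyapunov function, as in Hajek \cite{Hajek}. Let $Y_i$ be an adapted sequence in $\R^d$ with $Y_0=0$ and
\begin{equation}\label{drift}
|Y_i-Y_{i-1}|\le2B,\qquad\E_{i-1}\big[(Y_i-Y_{i-1})\cdot Y_{i-1}\big]\le-G|Y_{i-1}| .
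\end{equation}
Put $\alpha=G/(8B^2)$ and $V(y)=\cosh(\alpha|y|)$. The Hessian of $V$ has norm at most $\alpha^2V$, and $V\le2V(Y_{i-1})$ on the segment from $Y_{i-1}$ to $Y_i$. Taylor's formula and $\sinh u\ge\cosh u-1$ for $u\ge0$ give
\begin{align*}
\E_{i-1}V(Y_i)&\le V(Y_{i-1})-\alpha G\big(V(Y_{i-1})-1\big)+4\alpha^2B^2V(Y_{i-1})\\
&=\big(1-\tfrac12\alpha G\big)V(Y_{i-1})+\alpha G .
\end{align*}
By induction $\E V(Y_i)\le2$. Hence $\E|Y_i|\le2/\alpha\le C/\eps$ for all $i$.

\emph{Step 3: the paths.} Let $\Delta_i=X_i-X_{i-1}$. Let $\xi_i=Y_{i-1}/|Y_{i-1}|$, or a fixed unit vector if $Y_{i-1}=0$.

For a $(\lambda+\eps)$-path, $\E_{i-1}\Delta_i\in K_{\lambda+\eps}$ by the definition of $H$. So $\beta_i=\E_{i-1}\Delta_i+G\xi_i$ belongs to $K_\lambda$. The sequence $Y_i=Y_{i-1}+\Delta_i-\beta_i$ satisfies \eqref{drift}, and $X_m-Y_m\in X_0+mK_\lambda$ by convexity.

Next, given $\beta\in K_{\lambda+\eps}$, choose $\Delta_i\in A_\lambda(\theta_i)$ to minimize $\Delta_i\cdot\xi_i$, breaking ties lexicographically. Put $Y_i=Y_{i-1}+\Delta_i-\beta$. By \eqref{gapd},
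\[
\E_{i-1}[\Delta_i\cdot\xi_i]=-H(\lambda,-\xi_i)\le\beta\cdot\xi_i-G .
\]
So \eqref{drift} holds again, and $X_m-Y_m=X_0+m\beta$.

Replacing $X_0$ by $nx$ and $m$ by $N$ costs at most $CB\le C/\eps$. This proves both parts of Lemma \ref{paths}. The proof of Theorem \ref{main} now applies, with \eqref{leveld} in place of \eqref{level}, and with
\[
|c_k-f(y)|\le\big(1+\sqrt d+\eps|k-ny|\big)\,\Omega(\F,\rho)
\]
in place of \eqref{coef}.

Finally, $\max_{k\in\Z}w(s-k)=1$ for every $s$. So if $f$ depends only on $x_1$, both the network and the flow reduce to their univariate versions, and Theorem \ref{sharp} gives exactness.
\end{proof}

\section{Examples of Activation Functions}\label{examples}

If $\psi$ is log-concave, no rearrangement is needed. Indeed, let $k\ge0$ be an integer. On $[k,k+\frac12]$ the function $w(s)=\psi(s)/\psi(s-k)$ is nonincreasing by log-concavity. On $[k+\frac12,k+1]$ the function $w(s)=\psi(s)/\psi(k+1-s)$ is nonincreasing by monotonicity of $\psi$. Hence
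\[
\kappa(r)=w\big(|r|+\tfrac12\big),\qquad\kappa(\tfrac12)=\psi(1)/\psi(0).
\]
This applies to the three activations in Table \ref{tab}, all of which also satisfy the hypothesis of Theorem \ref{several}. The last column follows from Remark \ref{delta2}. In particular, even one logistic or hyperbolic tangent layer fails to recover some $[0,1]$-valued function in each Mellin--Lebesgue space on the half-line.

\begin{table}[ht]
\centering
\caption{Kernels of the standard activations.}\label{tab}
\renewcommand{\arraystretch}{2}
\begin{tabular}{llll}
\toprule
Activation & $\psi(s)$ & $\kappa(\frac12)$ & \eqref{tail} for power functions $\eta$\\
\midrule
Logistic & $\dfrac{\sinh1}{2(\cosh s+\cosh1)}$ & $\dfrac{1+\cosh1}{2\cosh1}$ & fails\\
Hyperbolic tangent & $\dfrac{\sinh2}{2(\cosh2s+\cosh2)}$ & $\dfrac{1+\cosh2}{2\cosh2}$ & fails\\
Ramp & $\frac12\big(1\wedge(\frac32-|s|)_+\big)$ & $\dfrac12$ & holds\\
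\bottomrule
\end{tabular}
\end{table}

\subsection{Ramp Function}

Here $v(\lambda)=1-\lambda$ and $\kappa(r)=(1-|r|)_+$, so the limit equation is
\[
u_t=\tfrac12u_x+(1-u)|u_x| .
\]
Let $a<1<b$, $\F=\mathbf 1_{[1,b]}$ and $t=N/n\ge t_0>0$. Theorems \ref{rough} and \ref{sampling} give
\[
\MK_n^N(\F;e^x)=\Big[1\wedge\Big(\frac32+\frac xt\Big)_+\Big]+o(1),\qquad
\GM_n^N(\F;e^x)=\begin{cases}0,&x<-t,\\ \frac12,&-t\le x<0,\\ 1,&x\ge0.\end{cases}
\]
The first formula holds uniformly as $n\to\infty$, and the second holds at the nodes. The Kantorovich network turns the jump into a linear profile, whereas the sampling network splits it into two jumps.

\subsection{Three-Level Sigmoid}

The three-level kernel listed in \cite{PS} equals $\frac12$ for $|s|\le\frac12$, equals $\frac14$ for $\frac12<|s|\le\frac32$, and vanishes elsewhere. It satisfies every condition for admissibility except Lipschitz continuity. If $f\ge\frac12$ on $\R$, then $(Tc)_j=\frac12(c_j+c_{j+1})$. For $f(x)=\frac34+\frac14\sin x$ this gives, uniformly in $N$ and $x$,
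\[
\MK_n^N(\F;e^x)=\frac34+\frac14\cos^N\!\Big(\frac1{2n}\Big)\sin\Big(x+\frac N{2n}\Big)+\mathcal O\Big(\frac1n\Big).
\]
The limit for $N/n\to t$ is $f(x+t/2)$. For fixed $n$, however, the output tends to $\frac34$ as $N\to\infty$. The supremum over all depths of the distance from the limit is therefore at least $\frac14$. So the regularity assumption on the kernel cannot simply be dropped.

\section{Conclusions}

For every admissible activation, the deep Kantorovich-type max-min exponential network follows an explicit max-min flow at all depths. Uniformly in the depth, the exact order of this approximation is the solution $\eps_n$ of $\omega(1/(n\eps_n))=\eps_n$, which is $n^{-\tau/(1+\tau)}$ on log-H\"older classes. On a compact interval there are four regimes:
\begin{itemize}
\item bounded depth recovers every measurable input with values in $[0,1]$;
\item unbounded depth of order $o(n)$ recovers every continuous input, but not every measurable one;
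\item depth proportional to $n$ produces the Hopf--Lax flow $\Sf_t$;
\item greater depth sends each continuous input to an explicit constant.
\end{itemize}
On the half-line, recovery in a Mellin Orlicz space at bounded depth holds exactly under the tail condition \eqref{tail}.

\end{document}
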